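# The Exact Privacy Lifetime of Non-Convex Random-Walk Learning on Near-Ramanujan Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In random-walk decentralized learning, a client sees the model only when the walk visits it. For smooth convex losses, this protects a client from most observers for about $n^2$ iterations on a network of $n$ clients. For non-convex losses, such as those of meta-learning, composition gives only about $n$ iterations. We determine how far the latter can be improved. We consider noisy gradient descent with stateless clients, gradients bounded by $G$ and a fixed noise level $\sigma$. It runs along a simple random walk on a near-Ramanujan $d$-regular network, for example a random regular one. For every target and almost every observer, worst-case privacy lasts $n^{1+\chi+o(1)}$ iterations, where $\chi\in[0,1)$ is an explicit function of $d$ and $G/\sigma$. The exponent $\chi$ is positive exactly when $(2G/\sigma)^2<\frac{d-2}{d}\ln(d-1)$. The guarantee is in total variation and holds even if all iterates are published. The matching attack uses fixed smooth losses in polynomial dimension and a single received message.

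## 1 Introduction

Random-walk algorithms train a model by passing it from one client to a random neighbor. They need no server, and each client sees only a small part of the computation. Network differential privacy (DP) [1] and its pairwise version [2] measure the protection that this limited view provides.

Yang and Kwok [3] propose LoDMeta, a random-walk algorithm for meta-learning, and state a network DP bound for arbitrary topologies and non-convex losses. After $T$ iterations, their privacy parameter grows like $\sqrt{T/n}$. This is the rate obtained by composing over the visits to one client, so at a fixed noise level it is informative for $O(n)$ iterations. For smooth convex losses, most pairs of clients are protected for $n^{2-o(1)}$ iterations [1, 4].

A neighbor of the target can see the model just before and just after the target's update. Any improvement on a sparse network must therefore concern distant observers. We ask how long a client remains hidden from them when the losses are non-convex. We study regular expanders, one of the two network types used in [3]. Let $\Delta=2G/\sigma$ be the ratio of sensitivity to noise, and let $h=\frac{d-2}{d}\ln(d-1)$. For stateless clients and fixed $\Delta$, our contributions are the following.

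- On near-Ramanujan networks, a client is hidden from almost all observers for $n^{1+\chi-\varepsilon}$ iterations, with $\chi$ given in (3). This needs only a bound on the updates, and the observer may be shown every iterate.
- On the same networks, there are smooth losses for which every client learns a private bit of the target within $n^{1+\chi+\varepsilon}$ iterations. Thus neither smoothness nor hiding the iterates improves the exponent.
- The exponent has a sharp threshold at $\Delta^2=h$. For $\Delta^2\ge h$, the attack needs only $n^{1+\varepsilon}$ iterations on every $d$-regular expander. The horizon of [3] then cannot be extended by any power of $n$, for any observer.

## 2 Related works

### 2.1 Random-Walk Decentralized Optimization

Gradient methods driven by a Markov chain are analyzed in [5, 6]. LoDMeta [3] applies them to meta-learning and keeps the optimizer state at the clients. We use two facts about the underlying networks. Random regular graphs are near-Ramanujan [7], and the walk on such a graph mixes at time $(1+o(1))\ln n/h$ [8]. Our Lemma B.1 adapts the reduction to non-backtracking walks in [8].

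### 2.2 Privacy in Distributed Learning

The convex guarantees [1, 4] rest on amplification by iteration [9], under which an update observed $t$ steps later costs $O(1/t)$ in Rényi divergence. Li et al. [10] refine the accounting and also state a bound with this decay for non-convex losses. That bound would protect most pairs for $n^{2-o(1)}$ iterations, so Theorem 4.3 shows that it needs further assumptions.

For centralized DP-SGD, a non-convex loss can record information about earlier steps in the last iterate [11, 12]. We borrow this idea. Here the recording must be done with bounded gradients, and it must locate a visit to the target within a hidden walk.

Hiding which client acted amplifies privacy without convexity, as in shuffling [13] and random check-ins [14]. Our guarantee follows this principle. The difficulty is that the updates before and after a visit also reveal where the walk is. Network shuffling [15] differs in that it forwards reports that have already been randomized. Related detection thresholds appear for sparse Gaussian mixtures [16] and for paths hidden in noise [17].

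## 3 Proposed Construction

### 3.1 Problem Formulation

The network is a simple $d$-regular graph on $n$ clients, with $d\ge3$ and $q=d-1$. Let $P$ be the transition matrix of its simple random walk. Let $\sigma_2$ be the largest absolute value of a nontrivial eigenvalue of $P$. A family of networks is an *expander* family if $\sigma_2$ is bounded away from $1$. It is *near-Ramanujan* if $\sigma_2\le 2\sqrt q/d+o(1)$.

The walk $(i_t)$ starts at a uniformly random client, and its positions are not published. Client $i$ has a loss $f_i$ with $\|\nabla f_i\|\le G$. Starting from $w_0=0$, the model follows

$$w_{t+1}=w_t-\eta\big(\nabla f_{i_t}(w_t)-\sigma\xi_t\big),\qquad \xi_t\sim N(0,I),\quad 0\le t<T. \tag{1}$$

We fix $d,\eta,\sigma,G$ and let $n\to\infty$. After rescaling the model and the losses, we may assume $\eta=\sigma=1$ and $G=\mu:=\Delta/2$.

The *view* of client $v$ consists of the messages it receives and sends, with their senders and recipients. Let $N_v$ contain $v$ and its neighbors. The *extended view* consists of all iterates, together with the value of $i_t$ whenever $i_t\in N_v$. It determines the view.

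**Definition 3.1.** The *privacy lifetime* $T^*(u,v)$ is the least $T$ with the following property. In some dimension, there are two families of losses, differing only at client $u$, for which the views of $v$ have total variation (TV) distance at least $1/2$.

To describe the answer, define

$$\Lambda(\psi)=\ln\frac{d}{q^{\psi}+q^{1-\psi}},\qquad 0\le\psi\le\tfrac12. \tag{2}$$

This function is increasing and concave, with $\Lambda(0)=0$ and $\Lambda'(0)=h$. Let $\psi_s$ solve $\Lambda(\psi_s)=s\Delta^2/2$, and set

$$g(s)=s-2(1+s)\psi_s,\qquad \chi=\max_s g(s). \tag{3}$$

The maximum is over those $s\in[0,1]$ for which $\psi_s$ exists.

### 3.2 Recording Visits to the Target

We first construct a scalar recursion $w_{t+1}=w_t+b_{t,i_t}(w_t)+\xi_t$ with time-dependent drifts $|b|\le\mu$. It repeats a trial in which the model must keep up with a moving point. Clients help it only while the walk approaches and leaves $u$ on schedule. Each successful trial advances the model by a fixed distance, so its value counts the successes.

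The parameters are $\psi\in[0,\frac12)$, $s\in(0,1]$ and an integer $M$, all independent of $n$. We use the scales

$$\omega=(\ln n)^{2/5},\qquad K=(\ln n)^{11/10},\qquad m=\lceil(\ln n)^{6/5}\rceil,\qquad \ell=(\ln n)^2 .$$

Let $t_*$ be the least multiple of $M$ that is at least $\ln n/\Lambda'(\psi)$. Put $W=\{-t_*,\dots,t_*-1\}$ and $c=\Lambda'(\psi)/\ln q$. For $t\in W$, let $B_t$ be the ball around $u$ of radius $c|t|+3(\ln n)^{2/3}$, so that

$$|B_t|\le n^{|t|/t_*+o(1)}. \tag{4}$$

For $t\notin W$, let $B_t$ contain all clients. A trial consists of a test followed by a reset. The run begins with one additional reset.

**Test.** Index the steps by $t=-m,\dots,m-1$. Set $L_{-m}=0$ and $L_{t+1}=L_t+\mu+s\Delta\mathbf 1_W(t)$. Let $\varphi$ be smooth and $\ell$-periodic, with values in $[0,1]$ and first two derivatives $O(1/\omega)$. It equals $1$ within distance $\omega$ of $\ell\mathbb Z$ and $0$ beyond distance $2\omega$. The drift is

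$$b_{t,i}(w)=-\mu+\Delta\,\varphi(w-L_t)\,\mathbf 1\{i\in B_t\}. \tag{5}$$

If the private bit of $u$ is $1$, then $u$ follows (5). If the bit is $0$, then $u$ uses drift $-\mu$ at step $t=0$ of each test, and follows (5) otherwise.

**Reset.** Put $w^*=L_m-3K$. For $\lceil(\ln n)^5\rceil$ steps, all clients use the same smooth $\ell$-periodic drift $r$. We choose it with $|r|\le\mu$, with first two derivatives $O(1/K)$, and such that:

- $r\le0$ on $[0,w^*]$ and $r\ge0$ on $[w^*,\ell]$;
- $r(w)=-\mu w/(2K)$ for $|w|\le K$;
- $|r|\ge\mu/4$ at distance at least $K/2$ from $\{0,w^*\}+\ell\mathbb Z$.

### 3.3 Removing the Dependence on Time

The privacy noise itself provides a clock. Suppose $T\le n^2$, and append coordinates $y\in\mathbb R^{n^9}$. If they receive only noise, then $\|y_t\|^2/n^9$ is close to $t$.

Let $\vartheta:\mathbb R\to[0,\pi/2]$ be smooth, equal to $0$ on $[-\frac18,\frac18]$ and to $\pi/2$ outside $[-\frac14,\frac14]$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. With $t$ now denoting global time, the losses are

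$$f_i(w,y)=-\sum_{t=0}^{T-1}\cos\vartheta\Big(\frac{\|y\|^2}{n^9}-t\Big)\int_0^w b_{t,i}(w')\,\zeta(w'/n^3)\,dw'. \tag{6}$$

## 4 Theoretical Analysis

All proofs are in Appendix B.

### 4.1 Analysis on Privacy Lifetime

**Proposition 4.1.** We have $0\le\chi<1$, and $\chi>0$ if and only if $\Delta^2<h$. As $\Delta\to0$, $\chi=1-2\Delta^2/h+O(\Delta^4)$.

**Theorem 4.2 (Guarantee).** Consider near-Ramanujan networks and fix $\varepsilon>0$. For all large $n$ and every $u$, all but $n/\ln n$ clients $v$ have the following property. For every $T$, every dimension and any two families of losses differing only at $u$, the extended views of $v$ satisfy

$$\mathrm{TV}\le\sqrt{T/n^{1+\chi-\varepsilon}} .$$

This remains true if each gradient is replaced by any vector of norm at most $G$ determined by the time, the active client's identity and data, and the past iterates.

In particular, the theorem covers clipped meta-gradients with any number of inner steps. The next result shows that its exponent is optimal.

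**Theorem 4.3 (Attack).** Assume that either (a) the networks are near-Ramanujan, or (b) they are expanders and $\Delta^2\ge h$. Fix $0<\varepsilon<1-\chi$ and let $T=\lceil n^{1+\chi+\varepsilon}\rceil$. For every $u$, there are two families of losses on $\mathbb R^{n^9+1}$, differing only at $u$, such that:

1. Each loss is bounded and smooth, with gradient norm at most $G$. Its second and third derivatives have operator norm $o(1)$, uniformly.
2. Every client $v$ can identify the family from one received message, with error probability $o(1)$.

These are also meta-learning instances. Give client $i$ a constant support loss and the query loss $f_i$. Its meta-objective is then $f_i$, and the smoothness and bounded-variance conditions of [3, Assumption 4.1] hold. Part 2 rules out $(\epsilon',\delta')$-DP for the pair $(u,v)$, for any fixed $\epsilon'<\infty$ and $\delta'<1$.

The two theorems together give the main result.

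**Corollary 4.4.** Consider near-Ramanujan networks and fix $\varepsilon>0$. For all large $n$, every $u$ and all but $n/\ln n$ clients $v$,

$$n^{1+\chi-\varepsilon}\le T^*(u,v)\le n^{1+\chi+\varepsilon}.$$

The threshold has a simple interpretation. The walk takes about $\ln n/h$ steps to reach $u$ from a typical client, and equally long to leave. Each step reveals at most $\Delta^2/2$ nats about its position. Locating one visit among $n$ steps requires $\ln n$ nats, which become available when $\Delta^2\ge h$. Below the threshold, unusually slow passages and unusually favorable noise dominate the leakage. The parameters $\psi$ and $s$ describe these two deviations.

### 4.2 Consequences for LoDMeta

The experiments in [3] use zero first-order momentum. In that case, LoDMeta divides the step in (1) by $(\mathbf v+\lambda\mathbf 1)^{1/2}$, where $\mathbf v$ is the active client's moving average of squared gradients.

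**Proposition 4.5.** Suppose the first-order momentum is zero and the meta-gradients have norm at most $G$. Then the joint law of the walk and the iterates of LoDMeta is within TV distance $O(\sqrt T\,G^2/\lambda)$ of that of (1) with step size $\eta/\sqrt\lambda$.

For $T\le n^2$, $\lambda\ge n^2G^2$ and fixed $\eta/\sqrt\lambda$, both theorems therefore transfer with additional error $O(1/n)$.

Any privacy guarantee for LoDMeta, including [3, Theorem 4.5], needs some condition on $\lambda$. To see this, let every client other than $u$ have the same nonzero scalar gradient, and let $u$ have either that gradient or zero. As $\lambda\to0$, all steps stay bounded in probability in the first case. In the second case, a visit to $u$ produces a step of order $\lambda^{-1/2}$, which any later recipient can detect.

## 5 Numerical Values

For $d=3$ we have $h\approx0.231$, so $\chi>0$ requires $\sigma$ above approximately $4.16\,G$. If the calibration constant of [3] is read as the gradient bound $G$, its noise rule gives $\Delta^2=\epsilon^2/(2\ln(1.25/\delta))$. The table evaluates (3) at three settings used there. These are asymptotic exponents for recursion (1).

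| $(\epsilon,\delta)$ | $\Delta^2$ | Lifetime exponent $1+\chi$ |
|---|---|---|
| $(0.5,\,0.02)$ | 0.030 | 1.72 |
| $(0.5,\,0.3)$, the default | 0.088 | 1.19 |
| $(0.8,\,0.4)$ | 0.281 | 1 |

## 6 Conclusion

We determined the exponent of the privacy lifetime for stateless non-convex random-walk learning on near-Ramanujan networks, for almost all observers. It is below the convex value $2$ at every fixed noise level. It falls to the composition value $1$ exactly when $\Delta^2\ge h$.

## Appendix A: Possible Limitations

Theorem 4.2 gives pairwise $(0,\delta)$-DP with polynomially small $\delta$, but not with $\delta\ll1/n$. It does not cover nonzero local momentum. The losses in Theorem 4.3 are worst-case constructions, and the lifetime may be longer in low dimension. The $o(1)$ terms in the exponents decay slowly.

## Appendix B: Proofs

A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. Vector norms use counting measure, and $\Pi$ is the matrix with all entries $1/n$.

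### B.1 Estimates for the Walk

Lift the walk to the $d$-regular tree, and let $J_t$ be its distance from the starting point. Let $Q_j$ be the transition matrix of a uniformly random non-backtracking path of length $j$. By the symmetry of the tree, given $i_0$ and $J_0,\dots,J_t$, the position $i_t$ has law $Q_{J_t}(i_0,\cdot)$. In particular, $P^t=\mathbb E\,Q_{J_t}$.

Let $S_t$ be a walk from $0$ with independent steps $+1$ and $-1$ of probabilities $q/d$ and $1/d$. Couple $J$ to take the same steps, except that it always moves up from $0$. Then

$$S_t\le J_t\le S_t-\min_{t'\le t}S_{t'}+1,\qquad \mathbb E\,q^{-\psi J_t}\le\mathbb E\,q^{-\psi S_t}=e^{-\Lambda(\psi)t}. \tag{7}$$

**Lemma B.1.** On near-Ramanujan networks, uniformly for $j,t=O(\ln n)$ and $\psi\in[0,\frac12]$,

$$\|Q_j-\Pi\|_{2\to2}\le n^{o(1)}q^{-j/2},\qquad \|P^t-\Pi\|_{1/\psi\to1/\psi}\le n^{o(1)}e^{-\Lambda(\psi)t}.$$

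For $\psi=0$, the second bound holds on every $d$-regular network.

*Proof.* Put $Z=dP/(2\sqrt q)$. The recurrence for non-backtracking paths gives, for $j\ge1$,

$$dq^{j-1}Q_j=q^{j/2}\big(U_j(Z)-q^{-1}U_{j-2}(Z)\big).$$

Here $U_j$ is the Chebyshev polynomial of the second kind, and $U_{-1}=0$. We have $|U_j(x)|\le(j+1)e^{j\phi}$ for $|x|\le\cosh\phi$. The nontrivial eigenvalues of $Z$ allow $\phi=o(1)$, which proves the first bound.

Since $\|Q_j-\Pi\|_{\infty\to\infty}\le2$, Riesz–Thorin interpolation gives $\|Q_j-\Pi\|_{1/\psi\to1/\psi}\le n^{o(1)}q^{-\psi j}$. Average over $j=J_t$ and apply (7). ∎

### B.2 Proof of Proposition 4.1

We have $g(0)=0$ and $g<1$ on a compact domain, so $0\le\chi<1$. Concavity gives $\Lambda(\psi)\le h\psi$, and hence $g(s)\le s-s(1+s)\Delta^2/h$. Thus $\chi=0$ when $\Delta^2\ge h$. For $\psi_s<\frac12$,

$$g'(s)=1-2\psi_s-(1+s)\Delta^2/\Lambda'(\psi_s). \tag{8}$$

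So $g'(0)>0$ when $\Delta^2<h$. For small $\Delta$, (8) is positive on $[0,1]$. Then $\chi=1-4\psi_1$, where $\psi_1=\Delta^2/(2h)+O(\Delta^4)$. ∎

### B.3 Proof of Theorem 4.2

Let $s$ maximize $g$, and put $\psi=\psi_s$, $\Lambda=s\Delta^2/2$ and $\tau=\lceil(\ln n)^2\rceil$. Extend the walk to a stationary walk indexed by $\mathbb Z$. Where needed, pad the increments $Y_t=w_{t+1}-w_t$ with pure noise outside $[0,T)$. We use the Hellinger distance, defined by $H^2(\mathsf R,\mathsf R')=\int(\sqrt{\mathsf R}-\sqrt{\mathsf R'})^2$. It satisfies $\mathrm{TV}\le H$.

**Step 1: reduction to one block.** Change the rule of $u$ from the first family to the second, one residue class of times modulo $2\tau$ at a time. This gives $2\tau$ comparisons between hybrid processes. In one comparison, call the times in the changed class *centers*. Cut time into blocks of length $2\tau$ around them.

Reveal the position of the walk at all block boundaries and at all visits to $N_v$. Call this information the *skeleton*. Its law does not depend on the data, and given the skeleton the path segments in different blocks are independent.

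Condition on the skeleton and integrate the Hellinger affinity from the last block backwards. This bounds $H^2$ by the sum, over blocks, of the supremum over earlier increments of the conditional $H^2$ of that block. At most $T$ blocks contribute.

The skeleton of one block takes finitely many values, so a nearly maximizing past can be chosen for each value. It therefore suffices to treat one block $[-\tau,\tau]$, with update rules that may depend on its skeleton.

Let $\mathsf R,\mathsf R'$ be the two joint laws of this skeleton and the increments in the block. Let $\mathsf U,\mathsf U'$ be the parts of these laws contributed by the event $\{i_0=u\}$. Since $\mathsf R-\mathsf U=\mathsf R'-\mathsf U'$,

$$H^2(\mathsf R,\mathsf R')\le\int\frac{(\mathsf U-\mathsf U')^2}{\mathsf R+\mathsf R'}\le\int\frac{\mathsf U^2}{\mathsf R}+\int\frac{\mathsf U'^2}{\mathsf R'}. \tag{9}$$

By symmetry, we bound only the first term.

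**Step 2: stopping the walk on both sides.** Put $t_0=\lceil(1+\varepsilon)\ln n/h\rceil$. Stop a walk from $u$ at the first $t\ge t_0$ with $J_t\ge\log_q n$. Let $\beta_t$ be the probability of stopping at time $t$, and let $\alpha_t$ be the conditional law of the endpoint.

At the stopping time, $\log_q n\le J_t\le t_0$. So Lemma B.1 gives $\|\alpha_t\|_2^2\le n^{-1+o(1)}$. By Jensen's inequality,

$$\sum_a\alpha_t(a)^{1+s}\le\Big(\sum_a\alpha_t(a)^2\Big)^s\le n^{-s+o(1)}. \tag{10}$$

For $t>t_0$, (7) gives $\beta_t\le\Pr(J_{t-1}<\log_q n)\le n^\psi e^{-\Lambda(t-1)}$. For $t=t_0$, we use $\beta_t\le1$ and $\Lambda\le h\psi$. In both cases,

$$\beta_te^{\Lambda t}=O\big(n^{(1+\varepsilon)\psi}\big). \tag{11}$$

With probability $1-o(1)$, $J_{2t_0}\ge(2+\varepsilon)\log_q n$. For such lengths $j$, Lemma B.1 shows that every entry of $Q_j$ is $(1+o(1))/n$. The smallest entry of $P^t$ is nondecreasing in $t$, so

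$$P^t(a,b)\ge\frac1{2n}\qquad\text{for all }a,b\text{ and }t\ge2t_0. \tag{12}$$

**Step 3: choosing the observers.** Given $i_0=u$, apply the stopping rule backwards and forwards in time. Let the durations be $t_1,t_2$ and the endpoints be $a,b$. Call the path *good for $v$* if:

- $t_1,t_2\le\tau$;
- the path avoids $N_v$ on $[-t_1,t_2]$;
- a walk conditioned to go from $a$ to $b$ in $t_1+t_2$ steps avoids $N_v$ with probability at least $1/2$.

The first condition fails with negligible probability, by (7) with $\psi=\frac12$. A path of length at most $2\tau$ meets $N_v$ for at most $(d+1)(2\tau+1)$ clients $v$. Hence, for a given path satisfying the first condition, the other two fail for only $O(\tau)$ clients. By Markov's inequality, all but $n/\ln n$ clients $v$ satisfy

$$\Pr(i_0=u,\ \text{the path is not good for }v)=O(\tau\ln n/n^2). \tag{13}$$

This set of clients does not depend on the losses. Fix $v$ in it.

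**Step 4: comparison with an unconditioned path.** Let $\mathsf U_{t_1,t_2}$ be the part of $\mathsf U$ contributed by good paths with durations $t_1,t_2$. Let $\gamma$ be the outer path, on $[-\tau,-t_1]\cup[t_2,\tau]$, and let $\pi(\gamma)$ be the product of its transition probabilities. For fixed $a,b$, these weights sum to one.

Under $\mathsf U_{t_1,t_2}$, the path $\gamma$ has mass at most

$$n^{-1}\beta_{t_1}\beta_{t_2}\,\alpha_{t_1}(a)\,\alpha_{t_2}(b)\,\pi(\gamma).$$

If its mass is positive, then by (12) and the third condition in Step 3, the event that the outer path is $\gamma$ and the inner path avoids $N_v$ has probability at least $\pi(\gamma)/(4n^2)$. This event produces the same skeleton.

In both cases, the conditional law of the increments is a mixture over inner paths. Two such paths differ at no more than $t_1+t_2$ times. Given the same past, the Gaussian means differ by at most $\Delta$ at those times and agree at all others. The laws $\mathsf A,\mathsf B$ of the increments along the two paths therefore satisfy

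$$\int\mathsf A^{1+s}\mathsf B^{-s}\le e^{s(1+s)\Delta^2(t_1+t_2)/2}=e^{(1+s)\Lambda(t_1+t_2)}.$$

The function $x^{1+s}y^{-s}$ is jointly convex, homogeneous of degree one, and nonincreasing in $y$. So this bound passes to mixtures, we may sum over $\gamma$, and we may discard the rest of $\mathsf R$. Using (10) and (11),

$$
\begin{aligned}
\int\mathsf U_{t_1,t_2}^{1+s}\,\mathsf R^{-s}
&\le 4^s n^{s-1}\prod_{j=1}^2\Big[(\beta_{t_j}e^{\Lambda t_j})^{1+s}\sum_a\alpha_{t_j}(a)^{1+s}\Big]\\
&\le n^{-1-s+2(1+s)(1+\varepsilon)\psi+o(1)}\le n^{-1-\chi+2\varepsilon+o(1)}.
\end{aligned}
$$

Since $\mathsf U_{t_1,t_2}\le\mathsf R$ and $s\le1$, this also bounds $\int\mathsf U_{t_1,t_2}^2/\mathsf R$. The part $\mathsf U_{\rm bad}$ contributed by the other paths satisfies $\int\mathsf U_{\rm bad}^2/\mathsf R\le\int\mathsf U_{\rm bad}\le n^{-2+o(1)}$, by (13).

There are at most $\tau^2+1$ parts. By Cauchy–Schwarz, (9) is at most $n^{-1-\chi+2\varepsilon+o(1)}$. Summing over blocks and applying the triangle inequality over the hybrids gives

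$$\mathrm{TV}\le2\tau\sqrt{T\,n^{-1-\chi+2\varepsilon+o(1)}}.$$

Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

### B.4 Proof of Theorem 4.3

We first analyze the scalar recursion of Section 3.2. In case (b), we use only $\psi=0$. Define

$$\iota=\frac{\Lambda(\psi)}{\Lambda'(\psi)}-\psi,\qquad \rho=\frac{\Delta^2}{\Lambda'(\psi)},\qquad A=1+2\iota+\rho s^2,\qquad B=\rho(1+s)^2 .$$

Concavity gives $\iota\ge0$. Constants in $O(1/M)$ below do not depend on $M$.

**Lemma B.2 (Reset).** Start a reset at $w$ with $|w|\le\ell/2$, and let $I$ indicate that it ends above $\ell/2$. There is a centered Gaussian law $\nu$ of variance $\Theta(K)$, not depending on $w$, such that the following hold up to negligible error in total variation. The model stays in $[-2\ell,2\ell]$ and ends at $I\ell+Z$, where $Z\sim\nu$ is independent of $I$. Moreover, $I=0$ if $w\le w^*-K$, and $I=1$ if $w\ge w^*+K$.

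*Proof.* Until the model comes within $K/2$ of $0$ or $\ell$, condition each noise variable on $|\xi_t|\le K/8$. This has negligible effect.

In $[w^*-K,w^*+K]$, the drift points away from $w^*$. So $(w_t-w^*)^2$ increases by at least $1/2$ per step in expectation. By optional stopping, the expected exit time is $O(K^2)$ from every starting point. By the Markov property, the exit occurs within $K^2(\ln n)^2$ steps except with negligible probability.

Outside this interval, the drift towards $0$ or $\ell$ is at least $\mu/4$. Moving a distance $K/2$ against it has probability $e^{-\Omega(K)}$ per starting time. Up to negligible probability, the model therefore comes within $K/2$ of the point on its own side of $w^*$ in $O(\ell)$ further steps.

Within distance $K$ of that point, the displacement follows $Z_{t+1}=(1-\frac{\mu}{2K})Z_t+\xi_t$. This autoregression has mean at most $K/2$ in absolute value and variance $O(K)$. It leaves $[-K,K]$ during the reset with negligible probability. More than $K(\ln n)^2$ steps remain, so its final law is negligibly far from its stationary law $\nu$. ∎

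During a test, the model moves by $O(m)=o(\ell)$ except with negligible probability. During a reset, the walk mixes and does not affect the model. By periodicity, up to negligible error, the trial outcomes $I_1,I_2,\dots$ are therefore independent and identically distributed. Each trial starts with a uniform client and an independent offset of law $\nu$.

Let $p_0$ and $p_1$ be the probabilities of $I=1$ under the two values of the bit. Within a test, put $z_t=w_t-L_t$. For bit $1$,

$$z_{t+1}=z_t-\Delta(1-H_t)-s\Delta\mathbf 1_W(t)+\xi_t,\qquad H_t=\varphi(z_t)\mathbf 1\{i_t\in B_t\}. \tag{14}$$

Call $t$ *helped* if $H_t>0$. We discard the negligible event that $z$ reaches another period of $\varphi$. A helped time then has $|z_t|\le2\omega$ and $i_t\in B_t$. Divide $W$ into $2M$ consecutive *cells* of length $t_*/M$.

**Lemma B.3 (Following the schedule).**

(i) $\Pr(i_0=u\text{ and }i_t\in B_t\text{ for all }t)\ge n^{-1-2\iota-o(1)}$.

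(ii) If $a_1,\dots,a_k$ lie in distinct cells, then

$$\Pr(i_{a_j}\in B_{a_j}\text{ for all }j)\le n^{-(1+2\iota)k/(2M)+O(1/M)}.$$

*Proof.* (i) Tilt the law of $S$ by $q^{-\psi S_{t_*}}e^{\Lambda(\psi)t_*}$. The steps then have mean $c>0$. Under the tilted law, with probability $1-o(1)$, we have $|S_t-ct|\le(\ln n)^{2/3}$ for all $t\le t_*$. On this event, the density of the original law with respect to the tilted law is $n^{-\iota+o(1)}$, and (7) implies $i_t\in B_t$. Given $i_0=u$, the forward and backward walks are independent, and $\Pr(i_0=u)=1/n$. This proves (i).

(ii) Write $x(t)=|t|/t_*$. Discard the $O(1)$ times with $x(t)>1-2\iota/M$. If none remain, the bound is trivial. Define

$$\|f\|_{(t)}=n^{-\psi x(t)}\|f\mathbf 1_{B_t}\|_{1/\psi}.$$

By (4), $\|\mathbf 1\|_{(t)}\le n^{o(1)}$.

Take remaining times $t,t'$ with $x=x(t)\le x'=x(t')$, and let $f$ be supported on $B_{t'}$. Write $P^{|t'-t|}=\Pi+(P^{|t'-t|}-\Pi)$. Hölder's inequality for the first term and Lemma B.1 for the second give

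$$
\begin{aligned}
\|P^{|t'-t|}f\|_{(t)}&\le n^{o(1)}\big(n^{x'-1}+n^{-\iota(x'-x)}\big)\|f\|_{(t')}\\
&\le n^{-\iota\min(2/M,\;x'-x)+o(1)}\|f\|_{(t')}.
\end{aligned}\tag{15}
$$

Let $a$ be a remaining time with the smallest value of $x$. Let $f_+(i)$ and $f_-(i)$ be the probabilities of the later and earlier constraints, given $i_a=i$. In either direction from $a$, the value of $x$ is nondecreasing along the remaining times, so (15) can be iterated.

Suppose one direction contains $k'$ times. The intervals of radius $1/M$ around their $x$-values and around $x(a)$ cover length at least $k'/M$. The length of this union is $2/M+\sum\min(2/M,x'-x)$, where the sum is over consecutive times. Consequently,

$$\|f_+\|_{(a)}\|f_-\|_{(a)}\le n^{-\iota k/M+O(1/M)}.$$

By the Markov property and Hölder's inequality, the required probability is at most

$$\frac1n\sum_{i\in B_a}f_+(i)f_-(i)\le n^{x(a)-1+o(1)}\|f_+\|_{(a)}\|f_-\|_{(a)}.$$

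Counting cells gives $1-x(a)\ge k/(2M)-O(1/M)$, which proves (ii). ∎

**Lemma B.4 (Successes are rare).** $p_1\le n^{-\min(A,B)+O(1/M)}$.

*Proof.* Let $t_-$ be the last time in $[-m,-t_*]$ with $z_t\le2\omega$. Let $t_+$ be the first time in $[t_*,m]$ with $z_t\ge-2\omega$.

Up to negligible events, $z_{-m}\le K$, and success implies $z_m\ge-4K$ by Lemma B.2. If $t_-$ or $t_+$ does not exist, the corresponding $m-t_*$ steps are unhelped. Their noise must then sum to at least $\Delta(m-t_*)-4K$, which has probability $e^{-\Omega(m)}$. So we may assume that both times exist.

Suppose $k$ cells contain helped times. Let $a_j$ and $a_j'$ be the first and last helped times in the $j$th such cell. Put $a_0'=t_-$ and $a_{k+1}=t_+$. There are $m^{O(M)}=n^{o(1)}$ possible lists of these times. Fix one.

On a gap $[a_j',a_{j+1})$, only the first step can be helped, and $z$ decreases by at most $4\omega$ in total. By (14),

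$$\sum_{t\in[a_j',a_{j+1})}\big(\xi_t-\Delta-s\Delta\mathbf 1_W(t)\big)\ge-4\omega-\Delta .$$

Apply the exponential Markov inequality with parameter $(1+s)\Delta$. Each step in $W$ contributes a factor $e^{-(1+s)^2\Delta^2/2}$. Each step outside $W$ contributes at most $1$, because $s\le1$. The right-hand side contributes $e^{O(\omega)}$.

On $[a_j,a_j')$, (14) gives $\sum(\xi_t-s\Delta)\ge-4\omega$. This has probability at most $e^{-s^2\Delta^2(a_j'-a_j)/2+O(\omega)}$.

These noise events concern disjoint intervals and are independent of the walk. Put $\kappa=k/(2M)$. The intervals $[a_j,a_j')$ occupy at most a fraction $\kappa$ of $W$. So the noise events have joint probability at most

$$n^{-\kappa\rho s^2-(1-\kappa)\rho(1+s)^2+o(1)}.$$

Multiplying by the bound in Lemma B.3(ii) gives $n^{-\kappa A-(1-\kappa)B+O(1/M)}$. A union bound over the lists completes the proof. ∎

**Lemma B.5 (The bit affects success).** $p_1-p_0\ge n^{-A-o(1)}$.

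*Proof.* Condition on the walk, and let $F(z)=\Pr(I=1\mid z_1=z)$. This function is the same for both bits, as is the law of $z_0$. For large $n$, all maps $w\mapsto w+b_{t,i}(w)$ are increasing, so $F$ is nondecreasing. Bit $0$ can only lower $z_1$. Hence every path and every value of $z_0$ contributes nonnegatively to $p_1-p_0$.

Restrict to the paths in Lemma B.3(i), and put $E=e^{-s^2\Delta^2t_*/2}=n^{-\rho s^2/2+o(1)}$. Shift the mean of $\xi_t$ to $s\Delta$ for $t\in W$. Under the shifted law, $z$ is a centered Gaussian walk while it stays in $[-\omega,\omega]$.

Standard Brownian motion stays in $[-a,a]$ until time $m$ with probability $\Omega(e^{-\pi^2m/(8a^2)})$. So from $[-\omega/2,\omega/2]$, the shifted process stays in $[-\omega,\omega]$ for $m$ steps with probability at least $e^{-O(\omega)}$. On this event, undoing the shift over either half of the test costs a factor $Ee^{-O(\omega)}$. Since $\nu([-\omega/2,\omega/2])\ge e^{-O(\omega)}$, and by Lemma B.2,

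$$\Pr(|z_0|\le\omega)\ge Ee^{-O(\omega)},\qquad F(0)\ge Ee^{-O(\omega)}. \tag{16}$$

Now start from $z_1=-C\omega$. As in Lemma B.4, up to a negligible event, success requires that $t_+$ exists. In that case,

$$\sum_{1\le t<t_*}(\xi_t-s\Delta)+\sum_{t_*\le t<t_+}(\xi_t-\Delta)\ge(C-2)\omega .$$

The exponential Markov inequality with parameter $s\Delta$, and a union bound over $t_+$, give

$$F(-C\omega)\le O(m)\,E\,e^{-s\Delta(C-2)\omega}.$$

For a large constant $C$, this is at most $F(0)/2$.

If $|z_0|\le\omega$, the two bits give $z_1=z_0-s\Delta+\xi_0$ and the same value minus $\Delta$. Any given point of $[-C\omega,0]$ lies between these two values with probability at least $e^{-O(\omega^2)}$. Integrating against $dF$ shows that the conditional success probabilities differ by at least $e^{-O(\omega^2)}F(0)/2$.

Finally, $\omega^2=o(\ln n)$. Together with (16) and Lemma B.3(i), this gives $p_1-p_0\ge n^{-1-2\iota-o(1)}E^2=n^{-A-o(1)}$. ∎

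We now prove the theorem.

**Choice of parameters.** In case (a), take $\psi=\psi_s$. Then $2\iota=s\rho-2\psi$, and (8) gives

$$A-B=g'(s),\qquad A=1+g(s)-sg'(s).$$

Therefore

$$2A-\min(A,B)=1+g(s)-sg'(s)+\max(g'(s),0). \tag{17}$$

At a maximizer of $g$ we have $\psi_s<\frac12$, because $\psi_s=\frac12$ gives $g=-1$. So at a maximizer, either $g'=0$, or $s=0$ and $g'\le0$, or $s=1$ and $g'\ge0$. In each case, (17) equals $1+\chi$. By continuity, some $s>0$ satisfies

$$2A-\min(A,B)\le1+\chi+\varepsilon/3. \tag{18}$$

In case (b), take $\psi=0$. Then $\iota=0$ and $\rho=\Delta^2/h\ge1$, so $B\ge A=1+\rho s^2$. A small $s>0$ again gives (18). In both cases, choose $M$ so that the term $O(1/M)$ in Lemma B.4 is at most $\varepsilon/3$.

**The observer's test.** There are $N=Tn^{-o(1)}$ complete trials. Lemmas B.4 and B.5 give

$$N(p_1-p_0)\ge\frac{N(p_1-p_0)^2}{p_1}\ge n^{\varepsilon/3-o(1)}.$$

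Let $p\in\{p_0,p_1\}$ be the true success probability. By Kolmogorov's maximal inequality, with probability $1-o(1)$,

$$\max_{j\le N}|I_1+\dots+I_j-jp|\le\sqrt{Np_1}\,\ln n=o\big(N(p_1-p_0)\big).$$

Positions of the walk that are $\lceil(\ln n)^2\rceil$ steps apart are independent and uniform up to negligible error. Since $T\ge n^{1+\varepsilon}$, any given $v$ receives the model at some time in $[T/2,T)$ with probability $1-o(1)$.

At that time, $j\ge N/3$ trials are complete, and $w/\ell$ is within $2$ of $I_1+\dots+I_j$. Comparing $w/\ell$ with $j(p_0+p_1)/2$ therefore identifies the bit with error probability $o(1)$.

**The fixed losses.** At any point, at most one summand in (6) is nonzero, and its integral is at most $2\mu n^3$ in absolute value. On the support of that summand, the gradient of $\|y\|^2/n^9$ has norm $O(\sqrt{T/n^9})=O(n^{-7/2})$. For large $n$, it follows that

$$\|\nabla f_i\|^2\le\mu^2\cos^2\vartheta+\mu^2\sin^2\vartheta=\mu^2 .$$

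The second and third derivatives in $w$ alone are $O(1/\omega)$. Those involving $y$ have operator norm $O(n^{-1/2})$. This proves part 1.

For a pure Gaussian walk $y_t$, the quantity $\|y_t\|^2/n^9$ has mean $t$ and variance $2t^2/n^9$. By Chebyshev's inequality, it is within $1/8$ of $t$ for all $t\le T$ with probability $1-O(n^{-3})$. The scalar recursion satisfies $|w_t|\le n^3$ throughout, except with negligible probability.

On these events, induction on $t$ shows that $\nabla_yf_{i_t}=0$ and $-\partial_wf_{i_t}=b_{t,i_t}$ along the trajectory. So (1) reproduces the scalar recursion exactly. The observer reads $t$, and hence $j$, from the received $y_t$. This proves part 2. ∎

### B.5 Proof of Proposition 4.5

Condition on the walk and the past iterates. These determine the gradient and $\mathbf v$. Put $a=\mathbf v/\lambda$, so that $a\ge0$ and $\|a\|_1\le G^2/\lambda$. The next increment of LoDMeta is that of (1), with coordinate $j$ multiplied by $(1+a_j)^{-1/2}$. The KL divergence between these two Gaussian laws is at most

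$$\frac12\sum_j\Big(\ln(1+a_j)-\frac{a_j}{1+a_j}\Big)+\frac{G^2\|a\|_\infty^2}{8\sigma^2}\le\Big(\frac14+\frac{\Delta^2}{32}\Big)\frac{G^4}{\lambda^2}.$$

The chain rule over $T$ steps and Pinsker's inequality give the claim. ∎
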